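# Two Hyperedge-Replacement Productions Are as Hard to Learn as Any Class in NP

Claude

*Autonomous unpublished manuscript*

**Keywords:** hyperedge-replacement grammars, identification in the limit, characteristic samples, membership queries

## Abstract

Hyperedge-replacement grammars are known to be identifiable from graphs when every production contains a terminal edge and every terminal label occurs at most k times. We show that the smallest nontrivial case, k = 1 with two labels, is already a hardest learning problem. There is a constant r such that every language class with uniform membership problem in NP embeds in the grammars with two productions and one nonterminal of rank r. Given a bound on the size of the target, the embedding translates examples and membership queries in polynomial time.

It follows that equivalence of these grammars is undecidable and that no computable amount of data suffices to identify them. If one-way functions exist, they are not polynomially predictable with membership queries. The first two conclusions also hold in rank two with nine productions. The graphs used are disconnected.

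## 1. Introduction

This paper is about the cost of learning graph grammars. Costa Florêncio (2009) showed that bounding the number of occurrences of each terminal makes hyperedge-replacement (HR) grammars identifiable in the limit, first from derivation trees and then from hypergraphs. That argument does not say how much data or time a learner needs.

We show that the bound gives no efficiency at all. We consider grammars with two productions, one of which is fixed, so that the only unknown is a single right-hand side. One derivation tree reveals it. Learning it from graphs is as hard as learning arbitrary HR grammars, Boolean circuits, or any other class with membership in NP, in the sense of Definition 2 below. The number two is optimal, because a grammar with one production generates at most one graph.

The rank in this result is a large constant, and the graphs have several components, parallel edges and isolated nodes. We make no claim about languages of connected graphs.

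### 1.1. Graph Grammars and Rigid Grammars

Learnability through a bound on rules or lexical entries goes back to Shinohara (1994) and Kanazawa (1998). Grammars with one entry per symbol are called *rigid*. Consistent learning of rigid categorial grammars from strings is NP-hard (Costa Florêncio, 2002). These grammars also encode all context-free languages, over an alphabet that depends on the language (Vishnikin & Okhotin, 2025). Over two letters, however, they are learnable in linear time (Seginer, 2002). Our class is the graph counterpart of that two-letter class.

For graphs, Kukluk et al. (2008) infer edge-replacement grammars heuristically. Shoudai et al. (2026) give learners under distributional conditions, which are restrictions of a different kind. Individual NP-complete graph languages have long been known (Aalbersberg et al., 1986), but a hard language does not by itself make a class hard to identify. We know of no earlier completeness result for learning grammars with a fixed number of productions.

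Several ingredients come from elsewhere. Our embeddings are a strong form of the reductions of Pitt & Warmuth (1990) and Angluin & Kharitonov (1995). Adding all faulty instances to a language follows the method of invalid computations (Hartmanis, 1967). Matching the lengths of disconnected paths is familiar from NP-completeness proofs for graph languages. Packing many rules into one has a precedent in Datalog (Gottlob & Papadimitriou, 2003).

## 2. HR Grammars and HR Languages

We follow Habel (1992). Every label has a *rank*. A hyperedge is attached to a sequence of nodes whose length is the rank of its label. A hypergraph also has a sequence of *external* nodes, and its other nodes are *internal*. All these sequences are repetition-free. A *graph* is a hypergraph whose edges have rank two. We identify isomorphic hypergraphs and write + for disjoint union.

A production A → R replaces an A-edge by a copy of R, fusing the external nodes of R with the nodes of that edge. The language L(G) consists of the terminal hypergraphs derivable from the axiom of G. The class 𝒢(k-HR) consists of the grammars in which every right-hand side has a terminal edge and every terminal label occurs at most k times in the right-hand sides.

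**Definition 1.** A *two-production grammar* of rank r has one nonterminal S of rank r and two terminals a, b of rank two. Its axiom is a single S-edge, the first 14 nodes of which are external. Its productions are S → R and S → R₀, where

- R has one a-edge, at least one S-edge, and no other edges;
- R₀ consists of its external nodes and a b-edge between two internal nodes.

The class of these grammars is 𝒯ᵣ.

Thus 𝒯ᵣ ⊆ 𝒢(1-HR), and its members differ only in R. A start symbol of rank zero can be used instead of the axiom, at the cost of a third production that marks the 14 nodes with a terminal hyperedge.

### 2.1. Derivations

The nodes of a derivation tree are labeled with the right-hand sides applied there. Every grammar in 𝒯ᵣ generates the graph Y₀ obtained by applying S → R₀ to the axiom. Every other derivation tree has R at its root, and so determines the grammar.

## 3. Learnability

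A learner identifies a language in the limit if, on every enumeration of the data, its hypotheses converge to a correct grammar (Gold, 1967). It is *consistent* if each hypothesis fits the data seen so far. It is *conservative* if it keeps its hypothesis as long as that hypothesis fits.

A graph other than Y₀ belongs to only finitely many languages of 𝒯ᵣ, since it bounds the size of R. Hence 𝒯ᵣ has finite elasticity and is identifiable from positive data (Wright, 1989).

### 3.1. Embeddings

A *class* assigns to each name c a language L(c) of instances. It is an *NP class* if {(c,x) : x ∈ L(c)} is in NP. The class of all HR grammars in our repetition-free sense is an NP class (Pshenitsyn, 2025). For 𝒯ᵣ this is immediate: a derivation has one step per terminal edge, so one can guess a derivation and an isomorphism.

**Definition 2.** A class 𝒞 *embeds* in a class 𝒟 if for every n there are maps

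- c ↦ ĉ from 𝒞-names of size at most n to 𝒟-names,
- gₙ from 𝒞-instances to 𝒟-instances,
- fₙ from 𝒟-instances to 𝒞-instances or the values *true* and *false*,

all uniformly computable in time polynomial in n and the size of the argument, such that fₙ(gₙ(x)) = x and

y ∈ L(ĉ) if and only if fₙ(y) = *true* or fₙ(y) ∈ L(c).

The maps fₙ and gₙ do not depend on c. So no instance y, however malformed, reveals more about c than one membership query does. The definition gives

x ∈ L(c) ⇔ gₙ(x) ∈ L(ĉ), and L(c) ⊆ L(c′) ⇔ L(ĉ) ⊆ L(ĉ′). (1)

Embeddings compose, since the size of ĉ is polynomially bounded in n.

## 4. A Hardest Class

We first embed every NP class in HR grammars with many small productions, and then simulate those with two productions. The difficulty is that every S-edge can be expanded or abandoned freely, so nothing forces a simulated derivation to be correct. We make every mistake visible in the graph. We then generate the graphs that show a mistake in a way that does not depend on the target.

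### 4.1. Small Grammars

An HR grammar is *small* if the following hold.

- Its terminals are 0, 1, 2, of rank two, and its nonterminals have rank at most two.
- Its axiom is one nonterminal edge of rank zero.
- Every right-hand side has at most four nodes, exactly one terminal edge, and at most three nonterminal edges.
- The generated graphs have no isolated nodes.

The instances of this class are the nonempty graphs over {0,1,2} without external or isolated nodes.

**Lemma 1.** *Every NP class embeds in the class of small grammars.*

*Proof.* Write names and instances in binary. Pad a name c of size at most n with a 1 and then 0s, to obtain c₁…cₙ₊₁.

There is a deterministic polynomial-time Turing machine that, on input 1ⁿ0x, prints a circuit with inputs c₁,…,cₙ₊₁ and witness bits, such that some witness makes it accept exactly when x ∈ L(c). We use gates for NAND, copying, discarding, constants, witness bits and acceptance, so that every wire has exactly two ends. Wires have positive numbers, and wire i ≤ n+1 starts at cᵢ. Each gate is printed as its type followed by its wire numbers in unary.

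Let h(n,x) be the history of this computation, with every second configuration reversed, in a fixed binary block code. We arrange that the last configuration is unreversed and that the circuit follows the halting state in it. Put Vₙ = {h(n,x) : x ∈ {0,1}\*}.

The words that are not halting histories of a fixed machine form a context-free language (Hartmanis, 1967). The prefix 1ⁿ0 can be checked with O(n) states. Hence the nonempty words outside Vₙ have a grammar of size O(n) in Greibach normal form, with at most two nonterminals in each right-hand side.

We identify a nonempty binary word d with the directed path that spells it. A *bag* is a possibly empty sum of nonempty directed paths labeled 2. The *token* (j,v), for v ∈ {0,1}, is such a path with 2j+v edges. The grammar ĉ generates all graphs d + B, with B a bag, of the following three kinds.

1. The word d is not in Vₙ.
2. The bag B contains two paths of equal length.
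3. The bag B is produced by a finite automaton reading d. The automaton first produces the tokens (i,cᵢ). For each gate separately, it guesses values at the ports that agree with the gate type, with value 1 at the acceptance gate. For a port with wire j and value v, it produces (j,v) if the port is an output and (j,1−v) if it is an input. Its behaviour on words outside Vₙ is immaterial.

These graphs have a small grammar of size O(n²). For kind 1, use the Greibach grammar and add to its start productions an optional nonterminal of rank zero that generates a bag. Kinds 2 and 3, and bags, are drawn by finite automata that add one edge per step and extend at most two paths at a time. Each state becomes a nonterminal attached to the current ends of those paths.

Let B(n,x) consist of (j,0) and (j,1) for every wire j of the circuit. On d = h(n,x), the automaton of kind 3 produces two tokens per wire. They differ exactly when the two ends of the wire received the same value. So its bag either contains two equal paths or equals B(n,x), and the latter is possible exactly when x ∈ L(c).

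Put gₙ(x) = h(n,x) + B(n,x). Let fₙ be *true* on graphs of kinds 1 and 2, x on gₙ(x), and *false* elsewhere. These maps are computable in polynomial time and satisfy Definition 2. □

### 4.2. Programs

We describe the right-hand side R as a program. A *program* is a finite set of procedures, one of which is the main procedure and has 14 parameters. A *procedure* has parameters, local variables, and a list of instructions of the form

[π] e₁, …, eⱼ ; q(ū).

Here π ≥ 0 is the *price*, each eᵢ is an ordered pair of variables, π+j ≥ 1, and q(ū) is a call. No variable occurs twice in an instruction. An omitted call is a call of the empty procedure.

A procedure is invoked on distinct nodes. It creates a new node for each local variable and then treats its instructions independently. For each one it emits a possibly empty prefix of the sequence consisting of π *ticks* followed by the edges e₁,…,eⱼ. A tick is an edge between two new nodes that are never used again. If the whole sequence is emitted, the call is made. Runs are finite, and all emitted edges have label a.

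The *output* of a run is the graph of its emitted edges, with the initial arguments as external nodes and no isolated internal nodes. A *free output* is an output of any procedure, with all nodes made internal and isolated nodes removed. We write t·e for t disjoint a-edges.

An instruction of positive price that has an edge and mentions no local variable may be *starred*. It can then be executed any number of times. This is an abbreviation: ★[π] *rest* stands for [1] ; h(v̄), where v̄ lists the variables of *rest*. The new *helper* procedure h has the two instructions [π−1] *rest* and [1] ; h(v̄).

Fix numbers r, p, s. For an a-labeled graph W without isolated internal nodes, let N be its number of edges plus one. The graph pad(W) is obtained by adding one disjoint a-edge, then isolated nodes until there are r+sN nodes, and then (p−1)N+1 disjoint b-edges.

**Lemma 2.** *Suppose that a single edge is a free output of a given program. Then there is a two-production grammar whose language consists of Y₀ and the graphs pad(M + F), where M is an output of the main procedure and F is a possibly empty sum of free outputs. Here r is its rank, and p and s are the numbers of S-edges and internal nodes of R. The rank depends only on the parameter counts of the procedures and the largest value of π+j.*

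*Proof.* We first make every instruction emit exactly one edge. Give each tick two local variables of its own, and let ℓ be the largest value of π+j. For each procedure q and 1 ≤ i < ℓ, add a procedure qⁱ whose parameters are i pairs followed by the parameters of q. Its only instruction emits the first pair and calls qⁱ⁻¹ on the rest, where q⁰ = q. An instruction with i+1 edges can now emit the first and call qⁱ.

The outputs of the old procedures are unchanged. A free output of qⁱ is a sum of single edges and at most one free output of q, so the sums of free outputs are unchanged too. Now take two disjoint copies of the whole program.

The nonterminal S has one block of tentacles for each procedure, with a tentacle for each parameter, and two further *pen* tentacles. The block of the first copy of the main procedure comes first. In R, the a-edge joins the two external pen nodes, and every local variable has an internal node. Thus every variable names a node of R.

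For each instruction that emits (x,y) and calls q(ū), the graph R has one S-edge. Its pen tentacles go to x and y, and its block for q goes to ū. Its other tentacles go to distinct nodes from a supply of r internal nodes reserved for this S-edge.

Consider a derivation with N ≥ 1 applications of S → R. These form a tree. The root contributes an isolated a-edge. Every other application replaces the S-edge of an instruction and contributes the edge of that instruction.

Call a pair (v,q), with v an application and q a procedure, a *frame*. If v′ replaces the S-edge at v of an instruction of q that calls q′, make (v′,q′) a child of (v,q). The frames form a forest, and each of its trees is a run. The block of a parentless frame is attached to nodes used for nothing else, so these runs are node-disjoint. One is a run of the main procedure on the external nodes, and the others contribute free outputs. The remaining (p−1)N+1 S-edges are replaced by R₀. So the derived graph has the stated form.

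Conversely, perform a given run of the main procedure at the root. To add a run of q, choose a leaf v of the current tree of applications. At most one frame at v has a parent. Hence one of the two copies of q has a parentless, unused frame at v, and the run can be performed there. □

### 4.3. Accounting

Lemma 2 lets any procedure start anywhere, so we must know the free outputs exactly. The prices serve this purpose.

Put K = 25. A graph is *narrow* if it has a tree decomposition with bags of at most K nodes, one of which contains all external nodes. (From here on, "bag" refers to tree decompositions.) Narrowness can be tested in polynomial time (Bodlaender, 1996), after making the external nodes a clique. Let ‖M‖ be the number of edges of M plus its number of internal nodes.

A procedure is *fair* if it has at most K parameters and satisfies the following two conditions.

- The price of each instruction, starred or not, is at least its number of edges plus the number of local variables it mentions.
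- The instructions can be split into groups, each mentioning at most K variables, so that no local variable occurs in two groups.

Our programs contain the following fair procedures Uⱼ, for 1 ≤ j ≤ K. The procedure Uⱼ has j parameters. For each set A of fewer than K parameters, it has an instruction of price 1, with no edges, that calls U\_{|A|+1} on A and a local variable of its own. For each ordered pair of distinct parameters it has the instruction ★[1] (x,x′).

They also contain a procedure U⁺ that is never called. It has the parameters and instructions of U\_K, together with [0] (x₁,x₂). All procedures other than U⁺ and the helpers will be fair. The next three lemmas concern such programs.

**Lemma 3.** *The output of a run with t ticks is M + t·e, where M is narrow. For a fair procedure ‖M‖ ≤ t. For U⁺ or a helper, ‖M‖ ≤ t+1.*

*Proof.* For each invocation, take a bag holding its arguments and adjacent bags for its groups. Attach the bag of a called invocation to the bag of the calling group. This gives a tree decomposition of the part M that does not consist of ticks.

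An instruction emits an edge or passes on a local node only after all its ticks. By fairness, every edge and internal node of M can therefore be charged to a separate tick. A run of a helper executes a starred instruction with one tick missing, and U⁺ has one unpaid edge. □

**Lemma 4.** *If M is narrow, with j ≥ 1 external nodes and no isolated internal nodes, then M + ‖M‖·e is an output of Uⱼ.*

*Proof.* Root the decomposition at a bag containing the external nodes, and call two nodes *linked* if they share a bag. List the external nodes first, and then the others by the depth of their highest bag. For an internal node v, the set A of earlier nodes linked to v lies in the highest bag of v. So its members are pairwise linked, and |A| < K.

We create the internal nodes in this order. We maintain that every pairwise linked set of existing nodes lies among the arguments of some invocation. To create v, take a deepest invocation whose arguments include A. Its instruction for A is unused, since otherwise there would be a deeper one. Executing it creates v for one tick and preserves the invariant.

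Finally, emit each edge by a starred instruction, for one tick each. □

Let F be a graph without external or isolated nodes. The *cost* of a component with v nodes and m edges is max(0, v−K) + m − 1. Call F *t-funded* if it is narrow and its number of single-edge components exceeds the total cost of its components by at least t. Equivalently, F = t·e + F′ with F′ 0-funded.

**Lemma 5.** *The sums of free outputs are exactly the 0-funded graphs.*

*Proof.* Take an output M + t·e as in Lemma 3. Each component of M contains at most K arguments. If M has an edge, the total cost of its nontrivial components is therefore at most ‖M‖−1 ≤ t. So free outputs are 0-funded, and so are their sums.

Conversely, let C be a narrow connected graph with v nodes and at least one edge. Choose a bag B containing an edge. We may assume |B| = min(v,K). Indeed, if B is smaller, take a nearest bag containing a node outside B, and add that node to all bags on the path to B. The bags that grow are subsets of B, so they remain of size at most K.

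Use the nodes of B as arguments of U⁺, with isolated extra arguments if needed. The instruction of price 0 emits the chosen edge, and Lemma 4 gives the rest of C. The number of ticks is exactly the cost of C. In particular, a single edge is a free output. Summing over components gives every 0-funded graph. □

### 4.4. The Simulation

Let G be a small grammar of size at most n. Number its nonterminals within 1,…,n, giving the start symbol the number n. List exactly n productions, with repetitions or unreachable productions if necessary. Put D = 4n+3.

Ten of the parameters of the main procedure are

c̄ = (choose, use, lic, due, done, α, β, 0, 1, 2).

The first seven are *mark names*. A *mark* λ(z) is an edge from the mark name λ to z. The other four parameters form two disjoint ordered pairs, *start* and *finish*.

A *requirement* (λ,μ,t) says that a node with a λ-mark has at least t μ-marks. We use five:

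(use, lic, 1), (due, done, D), (α, choose, 1), (choose, α, n), (choose, β, n).

An internal node is *flawed* if all its incident edges are marks and it either violates a requirement or has at least two choose-marks.

**The procedure X(c̄,z,x₁,x₂)** simulates the replacement of one nonterminal edge. Each listed production has its own twelve local variables: four for internal nodes, two spares, and g, g′, u, z₁, z₂, z₃. The external nodes of its right-hand side are named by x₁ and x₂, as far as needed.

Suppose the production has left-hand side A, a terminal edge labeled σ from x to y, and nonterminal edges labeled B₁, B₂, …. Its *tasks* are the following edges:

- (σ,u), (x,u) and (u,y);
- n−A marks α(z) and A marks β(z);
- for each i, Bᵢ marks α(zᵢ) and n−Bᵢ marks β(zᵢ).

There are at most D tasks. The production contributes one group of instructions to X:

- the *licence* [7] choose(z), due(g′), lic(g);
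- exactly D *work* instructions, namely [7] use(g), ε, done(g′) for each task ε, and copies of [7] use(g), done(g′) for the remainder;
- for each i, the *call* [7] ; X(c̄,zᵢ,y₁,y₂), where y₁,y₂ are the nodes of the i-th nonterminal edge, padded with spares.

If there are fewer than three calls, we fill up with instructions that emit only seven ticks. The group mentions at most 13+12 = K variables, so X is fair.

**The main procedure** has the following instructions, each with its own local variables.

1. ★[1] start ; Fin(finish).
   The procedure Fin has two copies of [1] finish.
2. [1] start ; J₀(c̄,finish).
   The procedure J₀ has the instructions of U₁₀(c̄) and one copy of [1] finish.
3. For each requirement (λ,μ,t), the instruction [2] start ; J\_{λμ}(c̄,finish,z).
   This procedure has the instructions of U₁₀(c̄), the instruction [2] λ(z), finish, and the instruction [1] finish. It also has t−1 copies of [1] μ(z), and ★[1] κ(z) for every mark name κ ≠ μ.
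4. [2] start ; J₂(c̄,finish,z).
   This procedure has the instructions of U₁₀(c̄), two copies of [2] choose(z), finish, and ★[1] κ(z) for every mark name κ.
5. [4] start ; X₀(c̄,finish,z,x₁,x₂).
   This procedure has the instructions of X and of Fin, and n copies of [1] α(z).

All these procedures are fair. Only X and X₀ depend on G.

We now describe what the program generates. The *core* of a graph is the union of the components containing external nodes. The *body* of a core is obtained by deleting the four nodes of start and finish.

A core is *proper* if it is edgeless, or if those four nodes are incident only with k ≥ 1 start edges and at most 2k finish edges. A proper core is *balanced* if it has twice as many finish edges as start edges. It is *plain* if it is unbalanced, has a flawed node, or has an edgeless body.

For an instance H with N edges, define the body enc(H) as follows. Replace each edge labeled σ from x to y by a new node u with edges (σ,u), (x,u), (u,y). Then add

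- N nodes with one choose-mark, n α-marks and n β-marks;
- N nodes with one lic-mark and D use-marks;
- N nodes with one due-mark and D done-marks.

This body has no flawed node, and it determines H. Put

τ(k,N) = 3k + 3 + n + 7(N(D+2) − 1).

**Proposition 1.** *Let W = C + F have core C and no isolated internal nodes. Then W is the sum of an output of the main procedure and free outputs if and only if C is proper and one of the following holds.*

*(a) C is plain and narrow, and F is ‖C‖-funded.*

*(b) C is balanced with k ≥ 1 start edges, its body is enc(H) for some H ∈ L(G) with N edges, and F is τ(k,N)-funded.*

*Proof.* For sufficiency, by Lemma 5 it is enough to output C with exactly ‖C‖ ticks in case (a), and with exactly τ(k,N) ticks in case (b).

If the body is edgeless, use instruction 1 alone. If C is unbalanced, instruction 2 emits one start edge, one finish edge if C has any, and the body, by Lemma 4. Instruction 1 supplies the remaining start and finish edges.

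If C is balanced and has a flawed node z, use the instruction of type 3 or 4 that matches the flaw. It emits z with all its marks, one start edge, two finish edges and, by Lemma 4, the rest of the body. Instruction 1 again supplies the remainder. In all these cases each edge and internal node costs exactly one tick.

In case (b), use instruction 5 and follow a derivation of H, which has N steps. Execute the licence, work instructions and calls of each production applied. This takes 6+n ticks at the top, 7N(D+1) for licences and work, and 7(N−1) for calls. Instruction 1 adds 3(k−1). The total is τ(k,N).

For necessity, let W = M + t·e + F′, where M + t·e is an output of the main procedure as in Lemma 3, and F′ is 0-funded. Every instruction of the main procedure emits a start edge before any other edge that is not a tick, and then at most two finish edges. So C is proper.

Write M = C + M′. Both parts are narrow, and the components of M′ have total cost at most ‖M′‖. Since t ≥ ‖C‖ + ‖M′‖, the graph F = M′ + t·e + F′ is ‖C‖-funded. If C is plain, we have (a).

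Suppose C is not plain. It is balanced, so every start edge was followed by both its finish edges. Hence instruction 2 emitted no start edge. Nor did an instruction of type 3 or 4, since its two finish edges would make its node z flawed. The body therefore comes from instruction 5. All nodes z, g, g′ of that run have only marks as incident edges, so they satisfy the requirements and have at most one choose-mark.

Call an invocation of X or X₀ *active* if one of its licence or work instructions emits an edge other than a tick. Consider an active invocation. A use-mark requires a lic-mark, which is preceded by choose(z). So z has a choose-mark, and exactly one. Let ρ be the production whose licence emitted it. No other production has a lic-mark, so no other has a use-mark or performs a task.

The node z must have n α-marks and n β-marks. The tasks of ρ offer n such marks in total. Another n are offered by the production in the calling invocation that owns z, or by the extra instructions of X₀. So all 2n are emitted. This has three consequences.

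First, unless the invocation is X₀, its caller is active, and the production chosen there is the one that owns z.

Second, let A be the left-hand side of ρ and B the nonterminal to be replaced, with B = n for X₀. Then B + (n−A) ≥ n and (n−B) + A ≥ n, so A = B.

Third, ρ has a use-mark, so its licence is complete and g′ has a due-mark. Hence g′ has D done-marks, and all tasks of ρ are performed. In particular, the node zᵢ of each nonterminal edge has an α-mark. It therefore has a choose-mark, so the i-th call was made and is active.

An inactive invocation emits only ticks. This includes X₀, where an α-mark without a choose-mark would be a flaw. Since the body has an edge, the active invocations form a complete derivation tree of some H ∈ L(G), and the body is enc(H). All instructions counted in τ(k,N) were executed, so t ≥ τ(k,N). Also M′ is empty, so F is τ(k,N)-funded. This is (b). □

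**Theorem 1.** *There is a constant r such that every NP class embeds in the NP class 𝒯ᵣ.*

*Proof.* By Lemma 1 it is enough to embed the small grammars. Let Ĝ be the grammar that Lemma 2 gives for the program above.

The list of procedures, including helpers, and their parameter counts are independent of G and n. The largest value of π+j is 10. So r is an absolute constant. The numbers p and s depend only on n and are O(n²), and Ĝ can be constructed in polynomial time.

Let fₙ(Y) be *true* if Y = Y₀, or if Y = pad(C + F) with C a proper core satisfying (a). Let it be H if Y = pad(C + F) with C a proper core satisfying all of (b) except possibly H ∈ L(G). Otherwise let it be *false*. The cases are disjoint and do not refer to G. They can be recognized in polynomial time by counting, testing narrowness, and reading off H.

Let gₙ(H) = pad(C + τ(1,N)·e), where C has body enc(H), one start edge and two finish edges. Lemma 2 and Proposition 1 give the conditions of Definition 2. □

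### 4.5. Consequences

Fix r as in Theorem 1.

**Corollary 1.** *Equivalence and inclusion are undecidable for 𝒯ᵣ.*

*Proof.* Let a Turing machine c name the set of strings x such that c does not halt on empty input within |x| steps. This is an NP class. Compare c with a fixed machine that never halts, take n at least as large as both names, and apply (1). □

The next argument is that of de la Higuera (1997). A *characteristic sample* is a finite set of examples whose presence in the data guarantees a correct hypothesis.

**Corollary 2.** *Present L(G) by listing all graphs in order of size, each flagged as a member or a nonmember. For no learner, computable or not, is there a computable function of the size of G ∈ 𝒯ᵣ that bounds the point from which its hypotheses are correct. In particular, the size of characteristic samples has no computable bound, with or without negative examples.*

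*Proof.* Given such a function and two grammars, compute both presentations up to the larger bound. If they differ, the languages differ. If they agree, one hypothesis is correct for both, so the languages are equal. This contradicts Corollary 1. A computable bound on characteristic samples would give such a function. □

**Corollary 3.** *Unless P = NP, no consistent and conservative learner identifies 𝒯ᵣ from positive data while computing its hypotheses in time polynomial in the data seen.*

*Proof.* Embed the class with two languages, SAT and the set of all strings. Let L ⊆ L′ be their images. Fix a finite sequence from L on which the learner outputs a grammar for L, and append gₙ(x). The extended sequence lies in L′, so it is legitimate input. By consistency and conservativeness, the hypothesis stays the same exactly when gₙ(x) ∈ L, that is, when x ∈ SAT. □

A class is *polynomially predictable with membership queries* if a polynomial-time algorithm, given size bounds, random examples and membership queries, can classify a further random example with any prescribed inverse-polynomial error (Angluin & Kharitonov, 1995).

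**Corollary 4.** *If 𝒯ᵣ is polynomially predictable with membership queries, then so is every NP class, and one-way functions do not exist.*

*Proof.* Translate examples by gₙ and answer queries through fₙ. Boolean circuits form an NP class. One-way functions yield pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999), whose circuits cannot be predicted in this way. □

A padded graph with N a-edges has pN+1 edges in all, so renaming b to a loses no information. The lower bounds therefore also hold for unlabeled graphs with k = 2. Thus, over a terminal alphabet T of rank-two labels, they hold in 𝒢(k-HR) whenever k|T| ≥ 2. When k|T| = 1, every language has at most one member.

## 5. Edge Replacement

Undecidability and the lower bound on data need neither high rank nor isolated nodes. The proof pairs a word with a count, in the spirit of Ibarra (1978).

**Theorem 2.** *Equivalence is undecidable for grammars in 𝒢(1-HR) that have nine productions, nine terminals and nonterminals of rank at most two, and that generate only sums of nonempty directed paths. The conclusion of Corollary 2 holds for this class.*

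*Proof.* Let Γ be an alphabet with two distinguished letters and two relations Hor and Ver. Consider pairs (x,m) with x ∈ Γ\*, m ≥ 0 and |x| ≥ m+3. Such a pair is a *solution* if x begins and ends with the respective distinguished letters, adjacent letters are related by Hor, and letters at distance m+1 are related by Ver.

The existence of a solution is undecidable. Start from the standard undecidable problem of tiling some rectangle, with at least two columns and three rows, with prescribed first and last corners. Write a tiling row by row. Let each letter record its tile, whether its row is first, second or later, and whether its column is first, inner or last. The relation Hor enforces the row format and horizontal compatibility. The relation Ver enforces vertical compatibility, preserves column types, and pairs the first row with the second. Position m+2 must then begin the second row, so all rows have length m+1. Solutions thus correspond to tilings, and they all have |x| ≥ 4. By adding unusable letters we may take Γ = {0,1}ᵈ.

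A *pattern* is a sequence γ₀c₁γ₁c₂γ₂c₃γ₃. Each cᵢ is a letter or a wildcard □, and each *gap* γᵢ is ε, P or Q. A *filling* replaces wildcards by letters and the gaps P and Q by words. Its *value* is (x,m), where x is the resulting word and m is the number of letters placed in Q-gaps.

A pattern is *refuting* if it fixes a wrong first letter, a wrong last letter, two adjacent letters not in Hor, or two letters not in Ver on either side of its only Q-gap. No value of such a pattern is a solution.

Conversely, every nonsolution is a value of a refuting pattern. For a violation of Ver, fix the two offending letters, put the Q-gap between them, and make one outside position a wildcard. For any other violation, fix the one or two offending letters. Of the remaining positions, put the first m in Q-gaps, make the next two or one wildcards, and put the rest in P-gaps.

In the following productions, words denote paths between two external nodes, and Z has rank zero:

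E₀ → 0, E₁ → 1, B → E₀ | E₁,

P → (E₀BᵈP) + Z | E₀, Q → (E₀BᵈQ) + Z | E₀.

The ninth production rewrites the axiom Z to a sum of *items*. Each production except the first two also has a *tag*, an isolated terminal edge with a label of its own.

A pattern is drawn as a path, with E₀ for ε, Bᵈ for □, and each letter spelled in E₀ and E₁. Every refuting pattern is an item. There are two further items, each consisting of two paths:

- I₁ is the pattern Q□P□ε□ε together with the path E₁E₀E₀;
- I₂ is the pattern ε□ε□ε□ε together with the path E₁QP.

In both grammars G₁ and G₂, the right-hand side for Z contains every refuting pattern and a common copy of I₂. It also contains one *special* item, which is I₁ in G₁ and I₂ in G₂.

The *length* of a filling of an item is the number of letters placed in gaps, and its *weight* is the number placed in Q-gaps. A derivation that rewrites Z exactly N times chooses N fillings of each item, with total length N−1. Every such choice is derivable: group the fillings into N sets with one filling per item, and use the sets of positive length first.

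The items I₁ and I₂ contain each nonterminal equally often. Hence N, the terminal paths and the total weight determine the numbers of all tags, in the same way for both grammars. The tags in turn determine N and the total weight. Since the total length is N−1, every item has a filling of length zero.

In G₂, we can exchange each positive-length filling of the special item with a zero-length filling of the common I₂. The zero-length fillings of I₁ and I₂ give the same paths. So L(G₂) ⊆ L(G₁).

Suppose there is no solution. Then the value of any filling of I₁ is a value of some refuting pattern, and can be exchanged with the value of a zero-length filling of that pattern. This preserves the paths, total length and total weight. Repeating it removes all positive-length fillings of I₁. So L(G₁) = L(G₂).

Suppose (x,m) is a solution. In G₁, give one copy of I₁ this value, and give all other fillings length zero. In a G₂-derivation of the same graph, the path lengths would force exactly one filling of positive length, with value (x,m). It cannot belong to I₂, since |x| ≥ 4. So it would belong to a refuting pattern, which is impossible. Hence L(G₁) ≠ L(G₂).

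The proof of Corollary 2 uses only that membership is decidable and equivalence is not, so it applies to this class. ∎
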